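# Sharp convergence rates for particle stochastic approximation EM, uniformly in the record length and the number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindholm and Lindsten proved that particle stochastic approximation EM (PSAEM) converges almost surely for strongly mixing state-space models. We give finite-time bounds for the same algorithm, with constants that depend neither on the number of particles $N\ge2$ nor on the number of observations $T$. Over $K$ iterations, the mean squared gradient of the normalized log-likelihood is $O(K^{-1}+(KT)^{-1/2})$. In the basin of a non-degenerate maximum, $O(\log T+1/\epsilon)$ iterations bring the unnormalized log-likelihood within $\epsilon$ of that maximum. An example shows that, with two particles, no step size sequence does better. The main ingredient is that the particle Gibbs kernel is Lipschitz in the parameter with a constant of the sharp order $\sqrt T$, for every $N$. The earlier constant was of order $NT$.

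## I. Introduction

Maximum likelihood learning of a state-space model
$$x_t\sim p_\theta(x_t\mid x_{t-1}),\qquad y_t\sim p_\theta(y_t\mid x_t),\qquad x_0\sim p(x_0),\tag{1}$$
from data $y_{1:T}$ requires integration over the hidden trajectory $x=x_{0:T}$. PSAEM [1], [2] combines stochastic approximation EM (SAEM, [3], [4]) with particle Gibbs with ancestor sampling (PGAS, [5]). Each iteration runs one conditional particle filter with $N$ particles, at cost $O(NT)$.

The main theorem of Lindholm and Lindsten [1, Theorem 2] says that, for fixed $N\ge2$ and $T$, the iterates approach the stationary points of the likelihood. It gives no rate, and the estimates behind it deteriorate in both variables. The mixing time bound is exponential in $T$, and the Lipschitz constant of the kernel is of order $NT$. The theorem therefore leaves open whether a few particles are enough for a long data record. We show that they are.

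We assume familiarity with particle filters, couplings and relative entropy.

## II. Problem formulation and conceptual solution

We wish to maximize $L(\theta)=T^{-1}\log p_\theta(y_{1:T})$ over an open set $\Theta\subset\mathbb R^p$. The model belongs to a curved exponential family,
$$p_\theta(x_t\mid x_{t-1})p_\theta(y_t\mid x_t)=b_t(x_{t-1},x_t)\exp\{\langle S_t(x_{t-1},x_t),\phi(\theta)\rangle-\psi(\theta)\},\tag{2}$$
where $S_t$ takes values in $\mathbb R^\ell$. Put $S(x)=T^{-1}\sum_{t=1}^TS_t(x_{t-1},x_t)$, and let $\pi_\theta$ be the law of $x$ given $y_{1:T}$. The M-step and the mean field are
$$\hat\theta(s)=\arg\max_\theta\{\langle s,\phi(\theta)\rangle-\psi(\theta)\},\qquad h(s)=\pi_{\hat\theta(s)}(S)-s.$$

Exact EM is the iteration $s\leftarrow s+h(s)$. SAEM takes shorter steps and replaces $\pi_\theta(S)$ by the value of $S$ at one sample. Under strong mixing, an exact sample gives noise of variance $O(1/T)$. Our aim is to retain this factor $1/T$ when the sample comes from a single PGAS step and the parameter keeps changing.

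## III. Related work and contributions

Almost sure convergence of SAEM with Markov kernels is treated in [4], and with expanding projections in [6]. Finite-time bounds for general kernels appear in [7], [8]. They take bounds on the solution of a Poisson equation as assumptions, and so do not determine the dependence on $N$ and $T$.

The closest rate result is that of Cardoso et al. [9], who obtain $O(\log K/\sqrt K)$ for the squared gradient in score ascent with a particle Gibbs sampler. Their mixing estimate needs $N$ to exceed a multiple of $T$, and their constants depend on both. Their Lipschitz constant for the kernel also grows with $N$. Both [1] and [9] state the expectation that this growth can be removed.

At a fixed parameter, long records are studied in [10], [11]. Karjalainen et al. [11] prove an $O(\log T)$ mixing time for sufficiently large $N$. They use it to construct unbiased score estimates, each at cost $O(T\log T)$.

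Our contributions are the following.

1. A Lipschitz constant $C\sqrt T$ for the PGAS kernel, for all $N\ge2$ (Theorem 1). This settles the question raised in [1], [9].
2. Finite-time bounds for unmodified PSAEM, uniformly in $N\ge2$ and $T$ (Theorem 2).
3. Matching lower bounds for the Lipschitz constant and the iteration count (Proposition 1).

The proofs use several earlier ideas. The filter stability estimates are classical [12]. Maximal coupling of entire particle systems comes from [11], [13], and perturbed Lyapunov functions from [14]. Lemma 2 is an auxiliary mixing estimate. For large $N$ it is essentially [11, Theorem 5]. For small $N$ we derive it by Doeblin splitting and two methods from spin systems, block factorization of entropy [15] and finite speed of propagation [16].

## IV. Particle stochastic approximation EM

### A. The PGAS kernel

The states lie in a standard Borel space $\mathsf X$, and transition densities are taken with respect to a probability measure $\lambda$. For fixed $\theta$, write $M_t(x,z)=p_\theta(z\mid x)$, $G_t(x)=p_\theta(y_t\mid x)$ and $\lambda_t=\lambda$ for $t\ge1$. Let $G_0=1$, and let $\lambda_0$ be the initial law. We identify a measure at time $t$ with its $\lambda_t$-density, and put
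$$\Phi_t(\mu)(z)=\frac{\mu(G_{t-1}M_t(\cdot,z))}{\mu(G_{t-1})}.$$

**Algorithm 1** (the kernel $\Pi_\theta(x',\cdot)$).

1. For $t=0,\dots,T$, draw the *free* particles $X_t^1,\dots,X_t^{N-1}$ independently from $\zeta_t$, where $\zeta_0=\lambda_0$ and $\zeta_t=\Phi_t(\mu_{t-1})$. Set $X_t^N=x'_t$ and $\mu_t=N^{-1}\sum_i\delta_{X_t^i}$.
2. For $t=T,\dots,0$, draw $I_t$ with probabilities $q_t(j)\propto G_t(X_t^j)M_{t+1}(X_t^j,Z_{t+1})$, omitting the last factor when $t=T$. Set $Z_t=X_t^{I_t}$.
3. Output $Z=Z_{0:T}$.

This is the backward sampling form of [1, Algorithm 1]. The two have the same output law [5]. Indeed, given all particle positions, the ancestor indices of PGAS are independent, and particle $i$ at time $t+1$ has ancestor $j$ with probability proportional to $G_t(X_t^j)M_{t+1}(X_t^j,X_{t+1}^i)$. The kernel leaves $\pi_\theta$ invariant for every $N\ge2$ [5], [17].

### B. The parameter update

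Let $\mathcal S$ be the closed convex hull of the range of $S$. Start from any $x[0]$ and any $s_0\in\mathcal S$, with $\theta_0=\hat\theta(s_0)$. For deterministic steps $\gamma_k\in[0,1]$, PSAEM is
$$x[k]\sim\Pi_{\theta_{k-1}}(x[k-1],\cdot),\qquad s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(x[k]),\qquad\theta_k=\hat\theta(s_k).\tag{3}$$
The convention $\gamma_1=1$ of [1] produces such a starting point after one iteration.

## V. Convergence

For a function $f$ of the trajectory, let $[f]$ be the supremum of $|f(x)-f(\tilde x)|$ over pairs that differ at a single time.

### A. Theoretical results

We assume that the following hold for some $R\ge2$.

- **(A1)** The model has the form (2), with $\phi,\psi$ continuously differentiable and $|S_t|\le R$.
- **(A2)** On a neighborhood of $\mathcal S$, the M-step has a unique solution and $\hat\theta$ is continuously differentiable. On $\mathcal S$, the matrices $D\hat\theta$ and $(D\phi)\circ\hat\theta$ have norm at most $R$, and $D(\phi\circ\hat\theta)$ is $R$-Lipschitz.
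- **(A3)** The densities $p_\theta(x_t\mid x_{t-1})$ and $p_\theta(y_t\mid x_t)$ take values in $[1/R,R]$ and are $R$-Lipschitz in $\theta$.

*Remark:* (A3) is assumption (A5) of [1], with $\lambda$ the normalized Lebesgue measure on their compact state space. Their other assumptions imply (A1) and (A2) when $\phi$ and $\hat\theta$ are $C^2$. We do not need the $\ell$ derivatives assumed there.

Unless stated otherwise, $C<\infty$, $c>0$ and $\rho\in(0,1)$ depend **only on $R$ and $\ell$**, and may change between occurrences.

**Theorem 1 (Lipschitz continuity of PGAS).** *Assume (A3). For all $N\ge2$, $T\ge1$, $\theta,\tilde\theta\in\Theta$ and bounded measurable $f$,*
$$\|\Pi_\theta f-\Pi_{\tilde\theta}f\|_\infty\le C\min\{\sqrt T\,\|f\|_\infty,\;T[f]\}\,|\theta-\tilde\theta|.$$

*Proof.* See Appendix B. ∎

The score of the whole particle system has size $\sqrt{NT}$. The proof replaces it by a variable of size $\sqrt T$ that has the same covariance with every function of the output. We can now state the main result.

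**Theorem 2 (Convergence of PSAEM).** *Assume (A1)–(A3), and let $N\ge2$ and $T\ge1$.*

*(a) If $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, the distance from $\theta_k$ to $\{\nabla L=0\}$ tends to zero almost surely.*

*There is $\gamma_*=\gamma_*(R,\ell)>0$ such that the following hold whenever $\gamma_*\ge\gamma_1\ge\gamma_2\ge\cdots$.*

*(b) For every $K\ge1$,*
$$\sum_{k=1}^K\gamma_k\,\mathbb E|\nabla L(\theta_{k-1})|^2\le C\Big(1+\frac1T\sum_{k=1}^K\gamma_k^2\Big).$$

*(c) Let $L^\star=L(\theta^\star)$ for some $\theta^\star\in\Theta$. Suppose that, for some $\alpha\in(0,1]$ and some Borel set $\mathcal U\ni\theta_0$,*
$$0\le L^\star-L(\theta)\le\alpha^{-1}|\nabla L(\theta)|^2\qquad(\theta\in\mathcal U).\tag{4}$$
*Let $\tau=\inf\{k:\theta_k\notin\mathcal U\}$. Then, with $a=c\alpha$,*
$$\mathbb E\big[(L^\star-L(\theta_K))\mathbf 1\{\tau>K\}\big]\le CB_K,\qquad B_0=1,\quad B_k=(1-a\gamma_k)B_{k-1}+\frac{\gamma_k^2}{T}.\tag{5}$$
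*If moreover $\mathcal U$ is a connected component of $\{L>L^\star-b\}$ for some $b>0$, then*
$$\mathbb P(\tau\le K)\le\frac1b\Big[L^\star-L(\theta_0)+C\Big(|h(s_0)|^2+\gamma_1+\frac1T\sum_{k=1}^K\gamma_k^2\Big)\Big].\tag{6}$$

*Proof.* See Appendix A. ∎

Parts (a) and (b) make no assumption on the shape of $L$. If $L$ is $C^2$, condition (4) holds on a small such component around any local maximum with negative definite Hessian. If (4) holds on all of $\hat\theta(\mathcal S)$, we may take $\tau=\infty$. The starting point is arbitrary, so finitely many initial steps larger than $\gamma_*$ are handled by shifting the index.

### B. Practical considerations

The constant step $\gamma=\min\{\gamma_*,\sqrt{T/K}\}$ in (b) gives
$$\frac1K\sum_{k=0}^{K-1}\mathbb E|\nabla L(\theta_k)|^2\le C\Big(\frac1K+\frac1{\sqrt{KT}}\Big).$$
For $K\le T$ the bound is $O(1/K)$, the same order as without simulation noise.

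For (c), let $K_1=\lceil(\log T)/(a\gamma_*)\rceil$. Use $\gamma_k=\gamma_*$ up to $K_1$, and $1/\gamma_k=1/\gamma_*+a(k-K_1)/2$ afterwards. Then $B_{K_1}\le(1+\gamma_*/a)/T$. For $k>K_1$ we have $(1-a\gamma_k)\gamma_{k-1}\le(1-a\gamma_k/2)\gamma_k$, so induction gives $B_k\le(1/\gamma_*+2/a)\gamma_k/T$. Hence, for $K>K_1$,
$$\mathbb E\Big[\log\frac{p_{\theta^\star}(y_{1:T})}{p_{\theta_K}(y_{1:T})}\,\mathbf 1\{\tau>K\}\Big]\le\frac{C}{\alpha^2(K-K_1)}.\tag{7}$$
With two particles, accuracy $\epsilon$ in this sense costs $O(T(\log T+1/\epsilon))$ operations in total. For fixed $\epsilon$, this is the order of the cost bound for one unbiased score estimate in [11].

The constants are not optimized in $R$. These results describe the scaling in $T$, $N$ and $K$, and do not prescribe numerical step sizes.

## VI. An example with matching lower bounds

Let the states be independent and uniform on $\{-\frac12,\frac12\}$, and let $y_t=x_t-\theta+e_t$ with $e_t\sim\mathcal N(0,1)$ and $\Theta=(-1,1)$. Take the record $y_{1:T}=0$. Then $S_t=x_t$, $\hat\theta(s)=s$ and
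$$L(0)-L(\theta)=\theta^2/2-\log\cosh(\theta/2)\in[3\theta^2/8,\ \theta^2/2].\tag{8}$$
Assumptions (A1)–(A3) hold with $R$ independent of $T$. Since $|L'(\theta)|\ge3|\theta|/4$, condition (4) holds on $\Theta$ with $\theta^\star=0$ and $\alpha=1$.

**Proposition 1.** *In this model the following hold.*

*(i) For every $N\ge2$, the smallest $A$ such that $\|\Pi_\theta f-\Pi_{\tilde\theta}f\|_\infty\le A\|f\|_\infty|\theta-\tilde\theta|$ for all $f,\theta,\tilde\theta$ is at least $c\sqrt T$.*

*(ii) Let $N=2$, $s_0=\frac12$ and $x[0]\equiv\frac12$. For every deterministic step sequence in $[0,1]$ and every $K\ge1$,*
$$\mathbb E\log\frac{p_0(y_{1:T})}{p_{\theta_K}(y_{1:T})}\ge c\Big(T4^{-K}+\frac1K\Big).$$

*Proof.* See Appendix D. ∎

Thus the factor $\sqrt T$ in Theorem 1 is sharp, and both terms in the iteration count $\log T+1/\epsilon$ are needed.

## VII. Conclusions

Under strong mixing, one PGAS step per iteration with any $N\ge2$ gives SAEM a transient that is uniform in $T$ and a noise term of order $1/T$. We have treated the maximum likelihood setting. Models without strong mixing, and the empirical Bayes variant of [1], are not covered.

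## Appendix A. Proof of Theorem 2, convergence of PSAEM

Besides Theorem 1, we use two properties of the kernel at a fixed parameter. Both hold under (A3) for every $N\ge2$, and are proved in Appendix C.

**Lemma 1.** *If $Z\sim\Pi_\theta(x,\cdot)$ and $f$ is real-valued, then $\mathbb E\exp\{f(Z)-\Pi_\theta f(x)\}\le\exp\{CT[f]^2\}$.*

**Lemma 2.** *If $f=\sum_{t=1}^Tf_t(x_{t-1},x_t)$ with $|f_t|\le1$, then $[\Pi_\theta^nf]\le C\rho^n$ for all $n\ge0$.*

Write $\Pi_s$ and $\pi_s$ for the kernel and its target at $\hat\theta(s)$. Put $h_k=h(s_k)$, $\Delta_k=|s_k-s_{k-1}|$ and $\mathcal F_k=\sigma(x[0],\dots,x[k])$.

**Step 1: a Lyapunov function.** Under $\pi_s$ the states form a Markov chain. Its kernels are proportional to $M_t(x,z)\lambda_t(dz)$ times a positive function of $z$. Hence, for some probability measures $\bar\lambda_t$,
$$R^{-2}\bar\lambda_t\le P_t(x,\cdot)\le R^2\bar\lambda_t.\tag{9}$$
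Covariances of the $S_t$ therefore decay geometrically. For $t_1\le t_2\le t_3$, splitting at the larger gap bounds their third central moments by $C\rho^{\max(t_2-t_1,\,t_3-t_2)}$. So the second and third central moments of $\sum_tS_t$ are $O(T)$.

Put $\varphi=\phi\circ\hat\theta$ and
$$\Lambda(u)=T^{-1}\log\int e^{T\langle S,u\rangle}\prod_tb_t\prod_t\lambda_t(dx_t).$$
Then $L=\Lambda\circ\phi-\psi$ and $h(s)=\nabla\Lambda(\varphi(s))-s$. By the moment bounds, $\Sigma(s)=\nabla^2\Lambda(\varphi(s))$ and $h$ are bounded by $C$ and $C$-Lipschitz on $\mathcal S$. The first-order condition of the M-step gives $\nabla L(\hat\theta(s))=D\phi(\hat\theta(s))^\top h(s)$, so
$$|\nabla L(\hat\theta(s))|\le R|h(s)|.\tag{10}$$

The convex function $Q(s)=\max_\theta\{\langle s,\phi(\theta)\rangle-\psi(\theta)\}$ has gradient $\varphi$. Thus $A=D\varphi$ is symmetric and positive semidefinite. Since $L(\hat\theta(s))=\Lambda(\varphi(s))+Q(s)-\langle s,\varphi(s)\rangle$, the gradient of $L\circ\hat\theta$ is $Ah$, as in [3]. The matrix $A$ may be singular, so we use
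$$W(s)=L^\star-L(\hat\theta(s))+\tfrac\kappa2|h(s)|^2,\qquad\nabla W=-Ah+\kappa(A\Sigma-I)h.$$
In parts (a) and (b), $L^\star$ is any value of $L$. We have $\langle\Sigma h,Ah\rangle\le\frac12|h|^2+\frac12\|\Sigma\|^2\|A\|\langle h,Ah\rangle$. So, for a small constant $\kappa>0$,
$$\langle\nabla W,h\rangle\le-\tfrac\kappa2|h|^2,\qquad|\nabla W|\le C|h|,\qquad\nabla W\text{ is $C$-Lipschitz}.\tag{11}$$
Also $|W|\le C$, because $|L|\le\log R$.

**Step 2: the sampler follows the moving parameter.** Let $g_n(s,x)=\Pi_s^nS(x)-\pi_s(S)$, which has mean zero under $\pi_s$. Lemma 2 and Theorem 1 give, for a $\rho$ that we now fix,
$$[g_n(s,\cdot)]\le\frac{C\rho^n}T,\qquad|g_n|\le C\rho^n,\qquad|(\Pi_{s'}-\Pi_s)g_n(s,\cdot)|\le C\rho^n|s-s'|.\tag{12}$$
The identity
$$\Pi_{s'}^nS-\Pi_s^nS=\sum_{j=0}^{n-1}\Pi_{s'}^{n-1-j}(\Pi_{s'}-\Pi_s)g_j(s,\cdot)\tag{13}$$
then shows that $g_n$ is $C$-Lipschitz in $s$, uniformly in $n$ and $x$.

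Set $\varrho=\sqrt\rho$, $D_0=0$ and $D_k=\varrho D_{k-1}+\Delta_k^2$. We claim that there are random variables $\omega_k\ge0$ such that, with $\nu_k^2=\omega_k+D_k$,
$$|g_n(s,x[k])|\le C\varrho^n\nu_k\quad(n\ge0,\ s\in\{s_{k-1},s_k\}),\qquad\mathbb E\omega_k\le C/T+\varrho^k.\tag{14}$$
For $k=0$ take $s=s_0$ and $\omega_0=1$. For $k\ge1$, define
$$Y_{j,m}(s)=g_m(s,x[j])-\Pi_{s_{j-1}}g_m(s,\cdot)(x[j-1]).$$
Then $g_m(s,x[j])$ is the sum of $Y_{j,m}(s)$, $(\Pi_{s_{j-1}}-\Pi_s)g_m(s,\cdot)(x[j-1])$ and $g_{m+1}(s,x[j-1])$. Iterating and using (12), we get for all $s\in\mathcal S$
$$|g_n(s,x[k])|\le C\rho^{n+k}+\sum_{j=1}^k\big(|Y_{j,n+k-j}(s)|+C\rho^{n+k-j}|s-s_{j-1}|\big).\tag{15}$$

The values of $s$ in (14) depend on later samples, so we bound $Y_{j,m}$ for all $s$ at once. Let $\delta=\rho^m/\sqrt T$. By Lemma 1 and (12), $\mathbb E[\exp(c|Y_{j,m}(z)|^2/\delta^2)\mid\mathcal F_{j-1}]\le2$ for each fixed $z$. Take a maximal $\delta$-separated set $\mathcal N\subset\mathcal S$ and put
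$$\Xi_{j,m}=1+\sum_{z\in\mathcal N}(1+|z-s_{j-1}|/\delta)^{-\ell-1}\exp(c|Y_{j,m}(z)|^2/\delta^2).$$
A volume count gives $\mathbb E\,\Xi_{j,m}\le C$. The field $Y_{j,m}$ is $C$-Lipschitz. Comparing $s$ with its nearest point in $\mathcal N$ therefore gives, with $r=|s-s_{j-1}|$,
$$|Y_{j,m}(s)|\le C\delta\sqrt{\log\Xi_{j,m}+\log(2+r/\delta)}\le C\rho^m\Big(\frac{\sqrt{m+1}+\sqrt{\log\Xi_{j,m}}}{\sqrt T}+r\Big).$$
The second inequality uses $\log(2+r/\delta)\le Cm+(1+r\sqrt T)^2$.

The variables $\chi_j=\sum_{m\ge0}\varrho^m(\sqrt{m+1}+\sqrt{\log\Xi_{j,m}})$ have $\mathbb E\chi_j^2\le C$, and $|Y_{j,m}(s)|\le C\varrho^m(\chi_j/\sqrt T+r)$. Insert this in (15), and use $|s-s_{j-1}|\le\sum_{i=j}^k\Delta_i$ and Cauchy–Schwarz. This proves (14) with $\omega_k=\varrho^k+T^{-1}(\sum_{j=1}^k\varrho^{k-j}\chi_j)^2$.

**Step 3: one iteration.** Define
$$v_k(s)=\sum_{n\ge1}\gamma_{k+n}g_n(s,x[k]),\qquad V_k=W(s_k)+\langle\nabla W(s_k),v_k(s_k)\rangle+D_k,$$
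$$m_k=\big\langle\nabla W(s_{k-1}),\ \gamma_kg_0(s_{k-1},x[k])+v_k(s_{k-1})-v_{k-1}(s_{k-1})\big\rangle.$$
Then $|V_k|\le C$. Also $\mathbb E[m_k\mid\mathcal F_{k-1}]=0$, because $\Pi_sg_n(s,\cdot)=g_{n+1}(s,\cdot)$. Since $s_k-s_{k-1}=\gamma_k(h_{k-1}+g_0(s_{k-1},x[k]))$, Taylor's formula and (11) give
$$\begin{aligned}V_k-V_{k-1}\le{}&-\tfrac\kappa2\gamma_k|h_{k-1}|^2-(1-\varrho)D_{k-1}+m_k\\&+C\big(\Delta_k^2+\Delta_k|v_k(s_k)|+|h_{k-1}|\,|v_k(s_k)-v_k(s_{k-1})|\big).\end{aligned}\tag{16}$$

Now let the steps be non-increasing and at most $\gamma_*$. By (14) and the Lipschitz property of $g_n$,
$$\Delta_k\le C\gamma_k(|h_{k-1}|+\nu_k),\qquad|v_k(s_k)|\le C\gamma_{k+1}\nu_k,\tag{17}$$
$$|v_k(s_k)-v_k(s_{k-1})|\le C\gamma_k\sum_n\min\{\Delta_k,\varrho^n\nu_k\}\le C\gamma_k\sqrt{\Delta_k\nu_k}.$$
By Young's inequality, the second line of (16) is at most $\frac\kappa8\gamma_k|h_{k-1}|^2+C\gamma_k^2(|h_{k-1}|^2+\nu_k^2)$. For small $\gamma_*$, the bound $\nu_k^2\le\omega_k+D_{k-1}+\Delta_k^2$ and (17) imply $\nu_k^2\le2\omega_k+2D_{k-1}+|h_{k-1}|^2$. Decreasing $\gamma_*$ again, we obtain
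$$V_k\le V_{k-1}-c\big(\gamma_k|h_{k-1}|^2+D_{k-1}\big)+m_k+C\gamma_k^2\omega_k.\tag{18}$$

**Proof of (b).** Take expectations in (18), sum over $k$, and use (10) and (14).

**Proof of (c).** On $\{\tau>k\}$, (4) and (10) give $\frac\kappa2|h_k|^2\le W(s_k)\le C\alpha^{-1}|h_k|^2$. By (11) and (17), for small $\gamma_*$ we then have on this event
$$|V_k-W(s_k)-D_k|\le\tfrac12(W(s_k)+D_k)+C\gamma_{k+1}^2\omega_k.\tag{19}$$
On $\{\tau=k\}$ we expand around $s_{k-1}$ instead. By (17) and Young's inequality,
$$V_k\ge\tfrac\kappa2|h_{k-1}|^2+D_k-C(|h_{k-1}|+\Delta_k)(\Delta_k+\gamma_k\nu_k)\ge-C\gamma_k^2\omega_k.\tag{20}$$

Let $u_k=\mathbb E[V_k\mathbf 1\{\tau>k\}]$. Multiply (18) by the $\mathcal F_{k-1}$-measurable indicator of $\{\tau>k-1\}$. Using (19) at $k-1$, and (20), we get
$$u_k\le(1-a\gamma_k)u_{k-1}+C\gamma_k^2(T^{-1}+\varrho^k),\qquad a=c\alpha.$$
Choose $c$ so that $1-a\ge\sqrt\varrho$. The terms $\varrho^k$ then contribute at most $C\prod_{j\le K}(1-a\gamma_j)$ to $u_K$, so $u_K\le CB_K$. Since $B_K\ge\max\{\gamma_K^2/T,\varrho^K\}$, inequality (19) at $K$ gives (5).

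For (6), note that the image under $\hat\theta$ of the segment from $s_{\tau-1}$ to $s_\tau$ leaves the component $\mathcal U$. It therefore contains a point where $L\le L^\star-b$. As $L\circ\hat\theta$ is $C$-Lipschitz and $|v_k|\le C\gamma_1$,
$$V_{\tau\wedge K}\ge b\,\mathbf 1\{\tau\le K\}-C\gamma_1.$$
Sum (18) up to $\tau\wedge K$, take expectations, and use $V_0\le W(s_0)+C\gamma_1$.

**Proof of (a).** Here the steps need not be monotone, and constants may depend on $N$ and $T$. The event that every $I_t$ equals $1$ shows that $\Pi_s(x,\cdot)\ge(R^5N)^{-T-1}\bigotimes_t\lambda_t$. So $\Pi_s$ contracts oscillations uniformly in $s$. By (12) and (13), the oscillation of $g_n(s',\cdot)-g_n(s,\cdot)$ is at most $C\bar\rho^n|s-s'|$ for some $\bar\rho\in(\rho,1)$. Its $\pi_{s'}$-mean is $(\pi_s-\pi_{s'})g_n(s,\cdot)$. This obeys the same bound, because (2) makes $\pi_s$ Lipschitz in total variation.

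The second line of (16) is therefore at most $C(\sum_{n\ge0}\bar\rho^n\gamma_{k+n})^2$, which is summable in $k$. Hence $\sum_k\gamma_k|h_{k-1}|^2<\infty$ almost surely.

We also have $|h_k-h_{k-1}|\le C\gamma_k$ and $\sum\gamma_k=\infty$. So $|h_k|\ge2\epsilon$ forces $\sum_{j>k}\gamma_j|h_{j-1}|^2\ge\epsilon^3/C$, which can happen for only finitely many $k$. Thus $h_k\to0$, and (a) follows from (10) and the compactness of $\mathcal S$. ∎

## Appendix B. Proof of Theorem 1, Lipschitz continuity of PGAS

Call $(\lambda_t,M_t,G_t)$ an *$R$-model* if the $\lambda_t$ are probability measures and the transition densities $M_t$ and potentials $G_t$ take values in $[1/R,R]$. Algorithm 1 is defined for any $R$-model. Let $\eta_0=\lambda_0$ and $\eta_t=\Phi_t(\eta_{t-1})$ be the exact predictors, and put $\Phi_{s,t}=\Phi_t\circ\cdots\circ\Phi_{s+1}$. Let $\mathcal G_t$ be generated by the particles up to time $t$, and let $\|\cdot\|_2$ be the $L^2(\mathbb P)$ norm. We first recall standard estimates [12].

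**Lemma 3.** *In an $R$-model, for $s<t$, any point $z$, any bounded $w$ and any reference trajectory,*
$$|\Phi_{s,t}(\mu)(z)-\Phi_{s,t}(\mu')(z)|\le C\rho^{t-s}\|\mu-\mu'\|_{\rm TV},\tag{21}$$
$$\|\zeta_t(z)-\eta_t(z)\|_2\le CN^{-1/2},\qquad\|\mu_tw-\eta_tw\|_2\le C\|w\|_\infty N^{-1/2}\quad(t\ge0),\tag{22}$$
$$\mathbb E\big[|\zeta_t(z)-\eta_t(z)|^2\mid\mathcal G_s\big]^{1/2}\le C(\rho^{t-s}+N^{-1/2}).\tag{23}$$

*Proof.* Let $H_t=1$ and $H_r=G_r\,M_{r+1}H_{r+1}$ for $r<t$, so that $\sup H_r\le R^4\inf H_r$. Then $\Phi_{s,t}(\mu)(z)=\mu(H_sP(\cdot,z))/\mu(H_s)$. Here $P$ is the density of the product of the Markov kernels proportional to $M_r(x,x')H_r(x')\lambda_r(dx')$, for $s<r\le t$. Each of these kernels dominates $R^{-2}$ times a probability measure, and the last has density at most $R$. So $P(\cdot,z)$ has oscillation at most $C\rho^{t-s}$.

The left side of (21) is thus at most $|\mu w-\mu'w|$, where
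$$w=H_s\big(P(\cdot,z)-\Phi_{s,t}(\mu')(z)\big)/\inf H_s.$$
This function does not depend on $\mu$, and $\|w\|_\infty\le C\rho^{t-s}$. This proves (21).

Given the past, $\mu_rw-\zeta_rw$ has $L^2$ norm at most $3\|w\|_\infty/\sqrt N$. So $\Phi_{r,t}(\mu_r)(z)-\Phi_{r,t}(\zeta_r)(z)$ has conditional $L^2$ norm at most $C\rho^{t-r}/\sqrt N$. These differences sum to $\zeta_t-\eta_t$ over $0\le r<t$, which gives (22). They sum to $\zeta_t-\Phi_{s,t}(\mu_s)$ over $s<r<t$, which with (21) gives (23). ∎

**Step 1: differentiation.** Interpolate $M_t$ and $G_t$ linearly, with a variable $u\in[0,1]$, between their values at $\theta$ and $\tilde\theta$. Every interpolant is an $R$-model, and the $u$-derivatives of $M_t$ and $G_t$ are bounded by $\varepsilon=R|\theta-\tilde\theta|$. Fix $u$ and the reference $x'$. Differentiating the joint density of the free particles and the indices gives
$$\partial_u\Pi f(x')=\mathbb E[f(Z)(U^{\rm f}+U^{\rm b})],$$
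$$U^{\rm f}=\sum_{t=1}^T\sum_{i<N}\beta_t(X_t^i),\qquad U^{\rm b}=\sum_{t=0}^T\partial_u\log q_t(I_t).$$
Here $\beta_t(z)=\partial_u\log\Phi_t(\mu)(z)$, with $\mu$ held fixed at $\mu_{t-1}$. Given the particles, $U^{\rm b}$ is a sum of backward martingale differences bounded by $C\varepsilon$. Hence $\|U^{\rm b}\|_2\le C\varepsilon\sqrt T$.

**Step 2: a leave-one-out approximation of $U^{\rm f}$.** Let $a_t=\partial_u\log\eta_t$, so $a_0=0$ and $\eta_t(a_t)=0$. Changing the maps $\Phi_r$ one at a time and using (21) shows that $|a_t|\le C\varepsilon$. For $t\ge1$ and $i<N$, define
$$\xi_t^i=a_t(X_t^i)-\mathbb E\big[a_t(X_t^i)\mid X^{-(t,i)}\big],$$
where $X^{-(t,i)}$ denotes all other particles, at all times. We claim that
$$\Big\|U^{\rm f}-\sum_{t,i}\xi_t^i\Big\|_2\le C\varepsilon\sqrt T.\tag{24}$$

The derivative of $\log\Phi_t(\mu)(z)$ in the direction $\delta_x$ is
$$\Psi_t(\mu;x,z)=\frac{G_{t-1}(x)M_t(x,z)}{\mu(G_{t-1}M_t(\cdot,z))}-\frac{G_{t-1}(x)}{\mu(G_{t-1})}.$$
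It is bounded by $C$ and has mean zero for $z\sim\Phi_t(\mu)$. The chain rule gives
$$a_t(z)=\partial_u\log\Phi_t(\mu)(z)\big|_{\mu=\eta_{t-1}}+\int\eta_{t-1}(dx)\,a_{t-1}(x)\Psi_t(\eta_{t-1};x,z).\tag{25}$$
Put $\bar a_t=a_t-\zeta_t(a_t)$ and
$$c_t(z)=\int\zeta_{t-1}(dx)\,\bar a_{t-1}(x)\Psi_t(\mu_{t-1};x,z).$$
The functions $\beta_t$, $\bar a_t$ and $c_t$ are $\mathcal G_{t-1}$-measurable and have mean zero under $\zeta_t$.

For $t<T$, the law of $X_t^i$ given $X^{-(t,i)}$ is proportional to
$$\zeta_t(dx)\prod_{j<N}\Phi_{t+1}\big(\mu_t+N^{-1}(\delta_x-\delta_{X_t^i})\big)(X_{t+1}^j).$$
Expand the logarithm of each factor to first order, with a uniform remainder $O(N^{-2})$. The law is then proportional to $\zeta_t(dx)\exp\{Y(x)+O(1/N)\}$, where
$$Y(x)=\frac1N\sum_{j<N}\Psi_{t+1}(\mu_t;x,X_{t+1}^j).$$
Given $\mathcal G_t$, the summands are independent, bounded and centered. So $|Y|\le C$ and $\mathbb E[Y(x)^4\mid\mathcal G_t]\le CN^{-2}$. Expanding the exponential and its normalizing constant, and using $\zeta_t(\bar a_t)=0$, gives
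$$\mathbb E\big[\bar a_t(X_t^i)\mid X^{-(t,i)}\big]=\zeta_t(\bar a_tY)+O\big(\varepsilon(\zeta_t(Y^2)+N^{-1})\big).$$
The main term equals $N^{-1}\sum_{j<N}c_{t+1}(X_{t+1}^j)$, and the remainder has $L^2$ norm at most $C\varepsilon/N$. Replacing $a_t$ by $\bar a_t$ does not change $\xi_t^i$. Summing over $i$, we get
$$\sum_{i<N}\xi_t^i=\sum_{i<N}\bar a_t(X_t^i)-\frac{N-1}N\sum_{j<N}c_{t+1}(X_{t+1}^j)-r_t,\qquad\|r_t\|_2\le C\varepsilon.$$
Each of the three sums is $\mathcal G_{t+1}$-measurable and has mean zero given $\mathcal G_{t-1}$, so the same holds for $r_t$. Thus $r_t$ and $r_{t'}$ are orthogonal when $|t-t'|\ge2$, and $\|\sum_tr_t\|_2\le C\varepsilon\sqrt T$.

At the endpoints, $\xi_T^i=\bar a_T(X_T^i)$ and $c_1=0$. Therefore
$$U^{\rm f}-\sum_{t,i}\xi_t^i=\sum_{t=1}^T\sum_{i<N}e_t(X_t^i)+\sum_{t=1}^{T-1}r_t,\qquad e_t=\beta_t+\frac{N-1}Nc_t-\bar a_t.$$

For fixed $z$, $e_t(z)$ is a rational expression in a fixed number of integrals of deterministic bounded functions against $\mu_{t-1}$, $\zeta_{t-1}$ and $\zeta_t$. Its denominators are at least $R^{-2}$, and every term contains a function bounded by $C\varepsilon$. By (25), the expression vanishes when these measures are replaced by $\eta_{t-1},\eta_{t-1},\eta_t$ and $(N-1)/N$ by $1$. So (22) gives $\|e_t(z)\|_2\le C\varepsilon/\sqrt N$.

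The variables $e_t(X_t^i)$ are centered and independent given $\mathcal G_{t-1}$, and hence orthogonal over all $(t,i)$. Since $\zeta_t\le R$, each has second moment at most $C\varepsilon^2/N$. This proves (24).

**Step 3: deleting a particle from the backward pass.** Let $F=\mathbb E[f(Z)\mid\mathcal G_T]$. Let $F_t^i$ be the same expectation when index $i$ is excluded at time $t$ in step 2 of Algorithm 1, with the other probabilities renormalized. Then $F_t^i$ is a function of $X^{-(t,i)}$, so $\mathbb E[F_t^i\xi_t^i]=0$.

The modified index law has density $\mathbf 1\{I_t\ne i\}/(1-q_t(i))$ with respect to the original one. Consequently
$$\mathbb E\Big[f(Z)\sum_{t,i}\xi_t^i\Big]=\sum_{t,i}\mathbb E[(F-F_t^i)\xi_t^i]=\mathbb E[f(Z)U^{\rm d}],$$
$$U^{\rm d}=\sum_{t=1}^T\sum_{i<N}\frac{\mathbf 1\{I_t=i\}-q_t(i)}{1-q_t(i)}\,\xi_t^i.$$
We have $1-q_t(i)\ge(1+R^4)^{-1}$ and $\sum_i|\mathbf 1\{I_t=i\}-q_t(i)|\le2$. So the inner sum is bounded by $C\varepsilon$, whatever $N$ is. It has mean zero given $\mathcal G_T$ and $I_{t+1:T}$. Hence $\|U^{\rm d}\|_2\le C\varepsilon\sqrt T$.

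Altogether $\partial_u\Pi f(x')=\mathbb E[f(Z)U]$ for the centered variable $U=(U^{\rm f}-\sum\xi_t^i)+U^{\rm d}+U^{\rm b}$. By Cauchy–Schwarz,
$$|\partial_u\Pi f(x')|\le C\varepsilon\sqrt{T\operatorname{Var}f(Z)}.$$
The variance is at most $\|f\|_\infty^2$. It is also at most $CT[f]^2$ by Lemma 1, which is proved below for all $R$-models without using Theorem 1. Integrating over $u$ proves the theorem. ∎

## Appendix C. Proofs of Lemmas 1 and 2

We work with an arbitrary $R$-model, its kernel $\Pi$ and its invariant smoothing law $\pi$. As above, $F=\mathbb E[f(Z)\mid\mathcal G_T]$ is viewed as a function of the particle array. The second coupling below follows the idea of [11], [13].

**Lemma 4.** *(i) Changing one entry of the array changes $F$ by at most $C[f]/N$.*

*(ii) Consider two forward passes with arbitrary configurations at time $t$ and the same reference after $t$. They can be coupled so that the expected number of differing entries at times $\ge t$ is at most $CN$.*

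*Proof.* (i) All backward probabilities lie between $R^{-4}/N$ and $R^4/N$. If entry $(t,i)$ is changed, the two backward passes can be kept equal down to time $t+1$. With probability at least $1-C/N$ they then choose the same index, different from $i$, and their outputs agree. Otherwise they merge with probability at least $R^{-4}$ at each further step. In that case the outputs differ at $C$ times at most, in expectation.

(ii) Proceed in rounds of $m+1$ steps, where $m=\lceil\log N/\log(1/\rho)\rceil$. In the first $m$ steps, couple each pair of free particles maximally, independently over pairs. By (23), this produces at most $CN\sum_{r\le m}(\rho^r+N^{-1/2})\le CN$ differences in expectation.

In the last step, couple the two product laws maximally. By (23), and since the predictive densities $\zeta,\tilde\zeta$ are at least $1/R$,
$$\mathbb E\,{\rm KL}\big(\zeta^{\otimes(N-1)}\,\|\,\tilde\zeta^{\otimes(N-1)}\big)\le NR\,\mathbb E\!\int(\zeta-\tilde\zeta)^2\le C.$$
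The Bretagnolle–Huber inequality $1-{\rm TV}\ge\frac12e^{-{\rm KL}}$ and Jensen's inequality show that the systems meet with probability at least $c$, whatever their state at the start of the round. After meeting they stay equal. The expected number of rounds is thus at most $1/c$. ∎

**Proof of Lemma 1.** Reveal the particles one time step at a time, and then $I_T,\dots,I_0$. The forward increments of the Doob martingale of $f(Z)$ are at most $C[f]$ by Lemma 4. So are the backward increments, by the merging argument in part (i). The Azuma–Hoeffding inequality finishes the proof. ∎

**Proof of Lemma 2 for large $N$.** Let two references differ only at time $t$, and use the same free particles up to $t$. If $t<T$, the two densities $\zeta_{t+1}$ differ by at most $C/N$. By Pinsker's inequality, all free particles at time $t+1$ can be made equal except with probability $C/\sqrt N$. On failure, use Lemma 4(ii). The arrays differ in at most $C\sqrt N$ entries in expectation, so $[\Pi f]\le CN^{-1/2}[f]$. This proves the lemma for $N\ge N_0(R)$.

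**Proof of Lemma 2 for $2\le N<N_0(R)$.** Constants may now depend on $N$.

*Step 1: walls.* Split each sampling step of Algorithm 1 by an independent coin. With probability $R^{-(N-1)}$, the free particles at time $t+1$ are drawn independently from $\lambda_{t+1}$. With probability $R^{-4}/N$, we set $I_t=1$. Otherwise the respective residual kernel is used. Call $t$ a *wall* if both coins succeed, using a dummy forward coin at $T$. Walls occur independently, with a fixed probability $p>0$.

Cut $\{0,\dots,T\}$ just after each wall. Given the walls, the outputs on the resulting pieces are independent. The law of each depends only on the model and the reference within that piece, and it does not depend on the reference at the wall.

*Step 2: entropy.* We show that, for every law $\mu$ on trajectories,
$${\rm KL}(\mu\Pi\,\|\,\pi)\le(1-c)\,{\rm KL}(\mu\,\|\,\pi).\tag{26}$$
Assume that $H={\rm KL}(\mu\|\pi)$ is finite. Add a constant dummy state $x_{-1}$. Let $\mu_{t|s}$ and $\pi_{t|s}$ be the conditional laws of $x_t$ given the states up to time $s$. With $P_t$ as in (9), put $d_t=\mathbb E_\mu{\rm KL}(\mu_{t|t-1}\|P_t(x_{t-1},\cdot))$, so that $H=\sum_td_t$.

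Fix $s<t$. By convexity, $\mathbb E_\mu{\rm KL}(\mu_{t|s}\|\mu_{t-1|s}P_t)\le d_t$. Let $\sigma_t$ be the $L^2(\mu)$ norm of $\|\mu_{t|s}-\pi_{t|s}\|_{\rm TV}$, so $\sigma_s=0$. Pinsker's inequality and (9) give
$$\sigma_t\le\sqrt{d_t}+(1-R^{-2})\sigma_{t-1},\qquad\mathbb E_\mu\chi^2(\mu_{t-1|s}P_t\,\|\,\pi_{t|s})\le C\sigma_{t-1}^2.$$
The variational formula for entropy gives ${\rm KL}(Q_1\|Q_3)\le2\,{\rm KL}(Q_1\|Q_2)+\chi^2(Q_2\|Q_3)$. Therefore
$$\mathbb E_\mu{\rm KL}(\mu_{t|s}\|\pi_{t|s})\le2d_t+C\sigma_{t-1}^2\le C\sum_{j\le t}\rho^{t-j}d_j.\tag{27}$$

Let $\Gamma$ be a residue class modulo $m$ in $\{0,\dots,T\}$, and let $H_\Gamma$ be the relative entropy of the marginals on $\Gamma$. By the chain rule, the Markov property of $\pi$ and convexity, $H_\Gamma$ is at most the sum over $t\in\Gamma$ of (27) with $s=\max(t-m,-1)$. Summing over the $m$ classes gives at most $CH$. So, for a large constant $m$, some class has $H_\Gamma\le H/2$.

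Fix this class. Its complement consists of blocks $J_1,J_2,\dots$ of length less than $m$, which are independent under $\pi$ given $x_\Gamma$. Thus $H-H_\Gamma=\sum_iH_i$, where
$$H_i=\mathbb E_\mu{\rm KL}\big(\mu(dx_{J_i}\mid x_\Gamma,x_{J_1},\dots,x_{J_{i-1}})\,\big\|\,\pi(dx_{J_i}\mid x_\Gamma)\big).$$
Erase each block that consists entirely of walls. By the chain rule and convexity, the remaining coordinates have relative entropy at most $H-\sum_{i\text{ erased}}H_i$. Given the walls, the kernel uses only these coordinates. Each block is erased with probability at least $p^m$. Convexity, data processing and $\pi\Pi=\pi$ now give (26) with $c=p^m/2$.

*Step 3: point masses.* We deduce that, for all $x,\tilde x$ and $n\ge1$,
$$\|\Pi^n(x,\cdot)-\Pi^n(\tilde x,\cdot)\|_{\rm TV}\le C(T+1)\rho^n.\tag{28}$$
Put $\epsilon=2^{-n}$. Replace $\lambda_t$ by $(1-\epsilon)\lambda_t+\frac\epsilon2(\delta_{x_t}+\delta_{\tilde x_t})$, and renormalize the transition densities. The normalizers are $1+O(\epsilon)$ and lie in $[1/R,R]$, so the result is an $R^2$-model.

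Every sampling step changes by $O(\epsilon)$ in total variation, so the $n$-step kernel changes by at most $Cn(T+1)\epsilon$. The new smoothing law gives mass at least $(c\epsilon)^{T+1}$ to each of $x$ and $\tilde x$. Their point masses therefore have relative entropy at most $Cn(T+1)$. Applying (26) to the new model $n$ times, and then Pinsker's inequality, gives (28).

*Step 4: localization.* Fix $t$ and $n\ge1$, and condition on the walls of all $n$ iterations. Start from $\{t-1,t\}$ and go backwards through the iterations. At each one, replace the current interval by the union of the pieces that meet it. On each side, the total growth is dominated by a sum of $n$ independent geometric variables. By Markov's inequality for an exponential moment, the final interval leaves $(t-r,t+r)$ with probability at most $C^ne^{-cr}$.

For $r\ge1$, let $\Pi_J$ be the kernel of the $R$-model restricted to $J=[t-r,t+r]\cap[0,T]$, with initial law $\lambda_{\min J}$. If the interval stays in $(t-r,t+r)$, Step 1 shows that the full and restricted chains have the same conditional output law at times $t-1,t$. Hence
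$$|\Pi^nf_t(x)-\Pi_J^nf_t(x_J)|\le C^ne^{-cr}.$$

This has two consequences. First, changing $x_s$ changes $\Pi^nf_t$ by at most $C^ne^{-c|s-t|}$. Second, taking $r=vn$ for a large constant $v$ and applying (28) on $J$, the oscillation of $\Pi^nf_t$ is at most $Cn\rho^n$. Use the first bound when $|s-t|>vn$ and the second otherwise. Summing over $t$ gives $[\Pi^nf]\le Cn^2\rho^n$, and enlarging $\rho$ proves the lemma. ∎

## Appendix D. Details about the example

**Proof of Proposition 1(i).** Take the reference $x'\equiv\frac12$. The outputs $Z_1,\dots,Z_T$ are independent. Each is positive with probability
$$q(\theta)=\mathbb E\frac{ne^\theta}{ne^\theta+N-n},\qquad n\sim1+{\rm Bin}(N-1,\tfrac12).$$
We have $q(0)\in[\frac12,\frac34]$ and $q'(0)=\mathbb E[n(N-n)]/N^2=(N-1)/(4N)\ge\frac18$. Let $Y$ count the positive outputs, and take $f={\rm sign}(Y-Tq(0))$. At $\theta=0$,
$$\partial_\theta\Pi_\theta f(x')=\frac{q'(0)\,\mathbb E|Y-Tq(0)|}{q(0)(1-q(0))}\ge c\sqrt T.$$

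**Proof of Proposition 1(ii).** With $N=2$, each of the states $x_1,\dots,x_T$ is independently kept with probability $\frac12$. Otherwise it is redrawn with probabilities proportional to $e^{\theta x}$. The chain $(x[k],s_k)$ is therefore monotone under common random numbers, and symmetric under a change of sign. It starts from its largest state, so it dominates its mirror image, and $\mathbb E\tanh(s_k/2)\ge0$. Thus
$$\mathbb ES(x[k])=\tfrac12\mathbb ES(x[k-1])+\tfrac14\mathbb E\tanh(s_{k-1}/2)\ge2^{-k-1}.$$
Write $s_K=w_0/2+\sum_{k=1}^Kw_kS(x[k])$, with deterministic weights $w_k\ge0$ that sum to one. Then $\mathbb Es_K\ge\max\{2^{-K-1},w_0/2\}$.

Given $\mathcal F_{k-1}$, the coordinates of $x[k]$ are independent, with variances at least $c$. By monotonicity, $\mathbb E[s_K\mid\mathcal F_k]$ equals $w_kS(x[k])$ plus a non-decreasing function of $x[k]$. Non-decreasing functions of independent variables have non-negative covariance (Harris' inequality [18]). So the $k$th martingale increment of $s_K$ has variance at least $cw_k^2/T$. It follows that
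$$T\,\mathbb Es_K^2\ge c\Big(T4^{-K}+\sum_{k=0}^Kw_k^2\Big)\ge c\Big(T4^{-K}+\frac1{K+1}\Big),$$
and (8) completes the proof. ∎
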